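\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ein}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Clas}{C_{\mathrm{las}}}
\newcommand{\Csc}{C_{\mathrm{sc}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{Laser Light Attains the Secret-Key Capacity of the Pure-Loss Bosonic Channel in the High-Loss Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With public discussion and unlimited power, the secret-key capacity of a pure-loss bosonic channel of small transmissivity $\eta$ is about $\eta$ nats per use. Known schemes that reach this value send nonclassical light, and the best known laser schemes reach one half of it. We give an explicit laser scheme whose rate, divided by the capacity, tends to one as $\eta\to0$, uniformly over all power constraints. The devices are assumed ideal, and the eavesdropper may measure all the lost light jointly. The receiver uses a quantum memory of logarithmic size to fuse several photons into one pulse-position symbol. We also show that lasers cannot exceed $\eta/(2(1-\eta))$ nats per use when the receiver consists of passive optics, local oscillators, photodetectors and feedback. At high loss, the factor of two is thus exactly the cost of using such a receiver. The convergence we prove is only logarithmic in $1/\eta$.
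\end{abstract}

\section{Introduction}

In the pure-loss bosonic wiretap channel, a fraction $\eta$ of the light sent by Alice reaches Bob, and the rest reaches Eve. Lasers are the simplest sources available to Alice, so one would like to know how much secrecy she gives up by using them.

H\"anggi, M\'endez Veiga and Wang \cite{hmw} showed that, to leading order, she gives up nothing when the light is very weak. Their scheme combines pulse-position modulation (PPM), a Reed-Solomon code and an extractor. Like every scheme without feedback, it requires $\eta>1/2$. Long links have $\eta\ll1$, and secrecy then relies on public discussion \cite{maurer,ac}. The relevant limit becomes the secret-key capacity. Following \cite{rci,tgw}, this was shown in \cite{plob} to be $-\ln(1-\eta)\approx\eta$, a value known as the repeaterless or PLOB bound. The capacity under a power constraint was found recently \cite{pirandola26,falco}.

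The schemes known to achieve these capacities use nonclassical light. To our knowledge, the best high-loss rate obtained with lasers is $\eta/2$, achieved by Gaussian modulation with homodyne or heterodyne detection \cite{grosshans,plob,usenko}. Kochman, Wang and Wornell \cite{kww} reach the dominant term of the capacity with lasers when the power tends to zero, but the rate in that regime is a vanishing fraction of $\eta$. The difficulty is that a rate close to $\eta$ requires many photons per mode. With laser light, Eve then holds many copies of each photon that Bob receives.

We show that lasers nevertheless attain the capacity in the high-loss limit, at every power. Bob fuses $d$ photons into one state, whose amplitudes are polynomials of degree $d$ in Alice's field. We prove that the phase of such a polynomial is hidden from Eve up to an error exponentially small in $d$. Bright light is thereby turned into very weak virtual pulses, to which the architecture of \cite{hmw} can be applied. We also prove that no receiver made of passive optics, local oscillators and photodetectors gets beyond one half of the PLOB bound in this limit, however it adapts and however the public channel is used.

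Several ingredients have precedents. Dunjko, Kashefi and Leverrier \cite{dkl} merge weak laser pulses into one hidden qubit by a one-dimensional cluster computation, which our fusion circuit resembles; see also \cite{garnier}. Their secrecy comes from pulses that contain a single photon, whereas ours holds when Eve has many photons from every frame. Storing a photon in logarithmically many qubits was proposed in \cite{khab}, and converting Hadamard sign patterns into PPM in \cite{guha}. The main new tool is the phase-hiding bound of Lemma~\ref{lem:hide}, whose exponent is exactly the one needed to reach capacity.

\section{Setup and Background}\label{sec:setup}

Let $\eta\in(0,1)$. The channel acts on a coherent state as
\begin{equation}\label{eq:channel}
\ket{\alpha}\mapsto\ket{\sqrt{\eta}\,\alpha}_{\mathrm{Bob}}\otimes\ket{\sqrt{1-\eta}\,\alpha}_{\mathrm{Eve}},
\end{equation}
independently in each use. Alice's expected photon number, averaged over the uses, must not exceed $\Ein$. She and Bob may talk freely over an authenticated public channel. Eve is passive, except in Proposition~\ref{prop:collective}. She stores her modes and the transcript and may process them in any way.

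At the end, Alice and Bob output $M,M'\in\mathcal M$. Secrecy is measured by
\begin{equation}
\Delta=\tfrac12\|\rho_{M,\mathrm{Eve}}-\pi_M\otimes\rho_{\mathrm{Eve}}\|_1,
\end{equation}
where $\pi_M$ is uniform. The rate is $\ln|\mathcal M|$ divided by the number of channel uses. It is achievable if $\Pr(M\ne M')$ and $\Delta$ can be made to vanish as that number grows. By a one-time pad on the public channel, a key rate is also a rate for secret messages.

With arbitrary transmitters and receivers, the capacity is \cite{pirandola26,falco}
\begin{equation}\label{eq:capacity}
C(\eta,\Ein)=g(\Ein)-g((1-\eta)\Ein),
\end{equation}
where $g(x)=(1+x)\ln(1+x)-x\ln x$. For each capacity in this paper, $\Ein=\infty$ denotes the supremum over finite $\Ein$. Thus $C(\eta,\infty)=-\ln(1-\eta)$.

We write $\Clas$ for the capacity when Alice has only a laser and a classical computer. That is, she sends coherent states whose amplitudes are functions of her private randomness and the transcript so far.

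We write $\Csc$ for the capacity when, in addition, Bob is \emph{semiclassical}. Such a receiver may store modes, add modes in coherent states, apply passive interferometers, and destructively measure modes by photon counting or homodyne detection. It takes finitely many steps, each of which may depend on its private randomness, its earlier outcomes and the transcript. This includes heterodyne detection and the usual receivers for decoy-state and differential-phase-shift protocols. Clearly $\Csc\le\Clas\le C$.

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $\Lambda_0$ with the following property. Let $\eta\in(0,1)$, $\Ein\in(0,\infty]$ and $\Lambda=\ln(1/\min\{\eta,\Ein\})$. If $\Lambda\ge\Lambda_0$, then
\begin{equation}\label{eq:main}
\Clas(\eta,\Ein)\ge\left(1-\frac{8\ln\Lambda+c}{\Lambda}\right)C(\eta,\Ein).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:converse}
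For all $\eta\in(0,1)$ and $\Ein\in(0,\infty]$,
\begin{equation}
\Csc(\eta,\Ein)\le\frac{\eta}{2(1-\eta)}.
\end{equation}
\end{theorem}

Gaussian modulation with homodyne detection achieves $-\frac12\ln(1-\eta)$ as $\Ein\to\infty$ \cite{grosshans,plob}. The two theorems therefore give
\begin{equation}
\lim_{\eta\to0}\frac{\Clas(\eta,\infty)}{C(\eta,\infty)}=1,\qquad
\lim_{\eta\to0}\frac{\Csc(\eta,\infty)}{C(\eta,\infty)}=\frac12.
\end{equation}

We shall use the fidelity $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$, also for unnormalized positive operators. It is the largest overlap between purifications \cite{uhlmann}. It is multiplicative over tensor products and additive over direct sums. On states, the Bures distance $D=\sqrt{2-2F}$ is a metric that does not increase under channels.

\section{The Scheme}\label{sec:scheme}

Let $\Ein$ be finite. The parameters are an integer $d\ge1$, a real number $u\ge1$, and three powers of two $r,b,B$ satisfying
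\begin{equation}\label{eq:admissible}
r\ge5d,\qquad b\ge2,\qquad B\ge9u^4b.
\end{equation}
A \emph{frame} consists of $m=Br$ channel uses, labeled by pairs $(j,l)$. The \emph{slot} $j$ is a string of $\log_2B$ bits, and $l$ is a string of $\log_2r$ bits. Sums and inner products of bit strings are taken modulo two. The scheme has four building blocks.

\medskip
\emph{Photon capture.} Bob tests whether a frame contains exactly one photon, without learning its position. If it does, the frame is \emph{successful} and the photon is moved into a register. For transmitted amplitudes $\alpha\in\mathbb C^m$, the unnormalized state of the register is
\begin{equation}\label{eq:capture}
\sqrt\eta\,e^{-\eta\|\alpha\|^2/2}\sum_{j,l}\alpha_{j,l}\ket{j,l}.
\end{equation}
This takes $\log_2m+1$ qubits. The register starts in an extra state $\ket{\emptyset}$. As mode $(j,l)$ passes, Bob exchanges $\ket{\emptyset}\ket{1}$ with $\ket{j,l}\ket{0}$ and then sends the mode to a photodetector. Success means that no detector clicked and the register is not empty.

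\medskip
\emph{Fusion.} Bob combines $d$ such registers, using the first as an accumulator. He applies Hadamard gates to its $l$-part. For $i=2,\dots,d$, he adds the label of the accumulator to that of register $i$ with CNOT gates, measures register $i$ with outcome $(s_i,t_i)$, and again applies Hadamard gates to the $l$-part of the accumulator. Finally he measures that $l$-part, with outcome $t_0$. Let $T$ be the list of all outcomes.

Suppose that register $i$ initially has amplitudes $\xi^{(i)}\in\mathbb C^m$. Put $s_1=t_1=0$ and $\phi^{(0)}_{j,l}=1$. After step $i$, the unnormalized amplitudes of the accumulator are
\begin{equation}\label{eq:recursion}
\phi^{(i)}_{j,l}=\frac1{\sqrt r}\sum_{l'}(-1)^{l\cdot l'}\,\xi^{(i)}_{j+s_i,\,l'+t_i}\,\phi^{(i-1)}_{j,l'}.
\end{equation}
Bob is left with the vector $f\in\mathbb C^B$ given by $f_j=\phi^{(d)}_{j,t_0}$.

Given $T$, let \emph{bundle} $j$ be the set of $dr$ modes that lie in slot $j+s_i$ of frame $i$ for some $i$. The bundles partition the $dm$ modes, and $f_j$ is a homogeneous polynomial of degree $d$ in the amplitudes of bundle $j$ alone.

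\medskip
\emph{Quantization and grouping.} For $w\in\mathbb C$ with $|w|^2\le u$, let $Q(w)$ be obtained by rounding the real and imaginary parts of $w$ toward zero to multiples of $u^{-1/2}$. For $|w|^2>u$, let $Q(w)=0$. Then $Q(-w)=-Q(w)$, and $Q$ takes
\begin{equation}
J\le(2u+1)^2\le9u^2
\end{equation}
values. Given quantized values $(z_j)$, we divide the slots that share a modulus $|z_j|$, in lexicographic order, into \emph{groups} of $b$. At most $Jb$ slots are left over in total. The slots of each group receive, in order, the $b$ labels $\iota(j)\in\{0,1\}^{\log_2b}$. Leftover slots receive $\iota(j)=0$.

\medskip
\emph{Outer code and extractor.} As in \cite{hmw}, we use a code $\mathcal L$ of length $n$ over an alphabet of size $b$, and an extractor. The extractor $\mathrm{Ext}\colon\mathcal L\times\mathcal S\to\mathcal M$ is a two-universal hash function with a public uniform seed $S$. If Eve can guess $L\in\mathcal L$ with probability at most $p_{\mathrm{guess}}$, the leftover hash lemma \cite{renner} shows that $M=\mathrm{Ext}(L,S)$ has
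\begin{equation}\label{eq:lhl}
\Delta\le\tfrac12\sqrt{|\mathcal M|\,p_{\mathrm{guess}}}.
\end{equation}

\medskip
We now describe one \emph{round}, in which Alice conveys a symbol $X\in\{0,1\}^{\log_2b}$.
\begin{enumerate}
\item Alice sends coherent states with independent circular Gaussian amplitudes of variance $\Ein$.
\item Bob captures photons until $d$ frames have been successful, fusing the registers as they arrive. He announces which frames were successful, and $T$.
\item Alice multiplies the amplitudes of those frames by $\sqrt{(1+\eta\Ein)/\Ein}$ and calls the results $\xi^{(1)},\dots,\xi^{(d)}$. She computes $f$ from \eqref{eq:recursion}, sets $z_j=Q(f_j)$, forms the groups, and announces, for every slot,
\begin{equation}
v_j=(-1)^{X\cdot\iota(j)}z_j.
\end{equation}
\item Bob recovers the groups from the moduli $|v_j|$. He multiplies $\ket j$ by $\bar v_j/|v_j|$ wherever $v_j\ne0$, and applies the $b$-point Hadamard transform within each group. He measures $j$ and outputs $Y=\iota(j)$.
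\end{enumerate}

To make a key, Alice chooses $L\in\mathcal L$ uniformly and conveys its symbols in $n$ rounds. Bob decodes to the nearest codeword $L'$. They output $M=\mathrm{Ext}(L,S)$ and $M'=\mathrm{Ext}(L',S)$.

In one round, Bob stores at most $2\log_2m+1$ qubits at a time. Alice needs $O(dm\log m)$ arithmetic operations, using fast Hadamard transforms.

\section{Choice of Parameters and Asymptotic Analysis}\label{sec:parameters}

Define
\begin{equation}\label{eq:Nq}
N=\frac{(1-\eta)\Ein}{1+\eta\Ein},\qquad q=\frac{N}{N+1}=\frac{(1-\eta)\Ein}{1+\Ein},
\end{equation}
and
\begin{equation}\label{eq:epsdelta}
\epsilon=\frac6u,\qquad\delta=72u^2Bq^d+\frac{16}{B}.
\end{equation}
We shall see that $\epsilon$ bounds the error in one round and $\delta$ the leakage. Section~\ref{sec:finite} proves the following.

\begin{proposition}\label{prop:rate}
For $\eta\in(0,1)$, $0<\Ein<\infty$ and any parameters satisfying \eqref{eq:admissible}, we have $\Clas(\eta,\Ein)\ge R$, where
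\begin{equation}\label{eq:rate}
R=\frac{\eta\Ein}{(1+\eta\Ein)^{m+1}}\cdot\frac{(1-2\epsilon-\delta)\ln b-\ln4}{d}.
\end{equation}
\end{proposition}

The idea behind the choice of parameters is simple. The leakage stays small until $B$, and with it $b$, approaches $q^{-d}$. Each received photon then yields nearly $\ln(1+1/\Ein)$ nats. Bob receives $\eta\Ein$ photons per use, and the product of these two numbers is the dominant term of \eqref{eq:capacity}. High loss lets the frames be long while rarely containing two photons.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
All implied constants are absolute, and $\Lambda_0$ is taken large enough. Suppose first that $\Ein\le\Lambda$. Set
\begin{equation}
\beta=\ln\Bigl(1+\frac1\Ein\Bigr),\quad d=\Bigl\lceil\frac{\ln(1/\eta)}{\beta}\Bigr\rceil,\quad u=d\beta.
\end{equation}
Then $u\ge\max\{\ln(1/\eta),\beta\}\ge\Lambda$ and $q^d\le e^{-u}$. From $u\le\ln(1/\eta)+\beta$ and $\beta\ge1/(1+\Ein)$ we get
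\begin{equation}
\eta\Ein e^u\le1+\Ein\le2u,\qquad d\le u(1+\Ein)\le2u^2.
\end{equation}

Let $r$ be the smallest power of two with $r\ge5d$, so that $r\le20u^2$. Let $B$ be the largest power of two with $B\le e^u/u^4$, and $b$ the largest with $b\le B/(9u^4)$. Then \eqref{eq:admissible} holds, and
\begin{IEEEeqnarray}{rCl}
m\eta\Ein&\le&40/u,\\
\delta&\le&72/u^2+32u^4e^{-u},\\
u\ \ge\ \ln b&\ge&u-8\ln u-\ln36.
\end{IEEEeqnarray}
In particular, $(1+\eta\Ein)^{-m-1}\ge1-80/u$. Substituting in \eqref{eq:rate} and using $1/d=\beta/u$ gives
\begin{equation}\label{eq:asymptotic}
R\ge\eta\Ein\beta\left(1-\frac{8\ln u+O(1)}{u}\right).
\end{equation}
Since $u\ge\Lambda$ and $(\ln u)/u$ decreases for $u\ge e$, we may replace $u$ by $\Lambda$ here.

It remains to compare $\eta\Ein\beta$ with $C=C(\eta,\Ein)$. The function $g$ is concave, with $g(0)=0$ and $g'(x)=\ln(1+1/x)$. Hence
\begin{IEEEeqnarray}{rCl}
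C&\le&\eta\Ein\,g'((1-\eta)\Ein)\le\eta\Ein\beta/(1-\eta),\label{eq:C1}\\
C&\le&\eta\,g(\Ein)\le\eta\Ein(\beta+1).\label{eq:C2}
\end{IEEEeqnarray}
If $\eta\le\Ein$, then $\eta=e^{-\Lambda}$ and we use \eqref{eq:C1}. Otherwise $\beta\ge\Lambda$ and we use \eqref{eq:C2}. In both cases $\eta\Ein\beta\ge(1-1/\Lambda)C$, and \eqref{eq:main} follows.

If $\Ein>\Lambda$, then $\eta=e^{-\Lambda}$, and we run the scheme with $\Lambda$ photons per use. The prefactor in \eqref{eq:asymptotic} becomes $\eta\Lambda\ln(1+1/\Lambda)\ge\eta(1-1/(2\Lambda))$. Since $C\le-\ln(1-\eta)\le\eta/(1-\eta)$, we again obtain \eqref{eq:main}.
\end{IEEEproof}

\section{Finite Block Length Analysis}\label{sec:finite}

We now bound the error probability and the secrecy of the scheme, and deduce Proposition~\ref{prop:rate}.

\medskip
\emph{The state in one round.} Let $\gamma$ be the law under which all entries of $\xi=(\xi^{(1)},\dots,\xi^{(d)})$ are independent circular Gaussians of variance one. In this section, $\Ex$ denotes expectation under $\gamma$.

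\begin{lemma}\label{lem:moments}
For each fixed $T$, the $f_j$ are independent under $\gamma$, with $\Ex|f_j|^2=1$ and $\Ex|f_j|^4\le3$.
\end{lemma}

\begin{IEEEproof}
Independence holds because the bundles are disjoint. Fix $j$ and let $V_i=r^{-1}\sum_l|\phi^{(i)}_{j,l}|^2$, so that $V_0=1$. Conditionally on the first $i-1$ frames, each $\phi^{(i)}_{j,l}$ is a circular Gaussian of variance $V_{i-1}$. Thus $\Ex|\phi^{(i)}_{j,l}|^4=2\,\Ex V_{i-1}^2$.

The Hadamard transform is unitary, so $V_i=r^{-1}\sum_l\zeta_l|\phi^{(i-1)}_{j,l}|^2$. Here the $\zeta_l$ are exponential variables of mean one, independent of each other and of the earlier frames. Therefore $\Ex V_i=1$ and
\begin{equation}
\Ex V_i^2=\Ex V_{i-1}^2+\frac1{r^2}\sum_l\Ex|\phi^{(i-1)}_{j,l}|^4.
\end{equation}
The sequence $\Ex V_i^2$ is thus nondecreasing, and each term of the sum is at most $2\,\Ex V_{i-1}^2$. It follows that $\Ex V_i^2\le(1+2/r)^i$. Hence $\Ex|f_j|^2=1$ and $\Ex|f_j|^4\le2e^{2d/r}\le2e^{2/5}<3$.
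\end{IEEEproof}

Averaging the squared norm of \eqref{eq:capture} shows that a frame is successful with probability
\begin{equation}\label{eq:p1}
p_1=m\eta\Ein(1+\eta\Ein)^{-m-1}.
\end{equation}
We condition throughout on the list of successful frames. The frames remain independent under this conditioning, so Eve's modes from unused frames can be ignored.

The factor $e^{-\eta\|\alpha\|^2}$ from \eqref{eq:capture} changes the variance of Alice's Gaussian from $\Ein$ to $\Ein/(1+\eta\Ein)$. Step 3 rescales this variance to one. After fusion with outcome $T$, the joint state of $\xi$, Bob's register and Eve's modes is therefore
\begin{equation}\label{eq:joint}
m^{-d}\,\gamma(\mathrm d\xi)\;ff^\dagger\otimes\proj{\sqrt N\xi},
\end{equation}
where the last factor is a coherent state of $dm$ modes. By Lemma~\ref{lem:moments}, $T$ is uniform. Given $T$, the law of $\xi$ is $W\gamma$, where
\begin{equation}\label{eq:W}
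W=\|f\|^2/B,\qquad\Ex W=1,\qquad\Ex(W-1)^2\le2/B.
\end{equation}

\medskip
\emph{Probability of error.}

\begin{lemma}\label{lem:error}
For every $X$ and $T$, we have $\Pr(Y\ne X\mid X,T)\le\epsilon$.
\end{lemma}

\begin{IEEEproof}
Fix $\xi$ as well. Step 4 is a projective measurement on $\mathbb C^B$. Let $\Pi$ be its projector for the event $Y\ne X$, and let $\tilde z$ be $z$ with the leftover entries set to zero.

Bob's phase correction maps $\tilde z$ to a vector that equals $|z_j|(-1)^{X\cdot\iota(j)}$ on the groups. The modulus is constant on each group, so the Hadamard transforms move all the weight to slots labeled $X$. Thus $\Pi\tilde z=0$, and
\begin{equation}
\|\Pi f\|^2\le\|f-\tilde z\|^2\le\|f-z\|^2+Jbu.
\end{equation}
The last step holds because a leftover slot has either $z_j=0$ or $|f_j|^2\le u$. Moreover,
\begin{equation}
\Ex|f_j-z_j|^2\le\frac2u+\frac{\Ex|f_j|^4}{u}\le\frac5u.
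\end{equation}
By \eqref{eq:joint}, the error probability is $\Ex\|\Pi f\|^2/B$. This is at most $5/u+9u^3b/B\le6/u$.
\end{IEEEproof}

Fix $\theta\in(0,1]$, and let $\mathcal L$ have minimum distance greater than $2(\epsilon+\theta)n$. Alice sends $\lceil(1+\theta)nd/p_1\rceil$ frames in total. If fewer than $nd$ are successful, the parties output independent uniform keys. By the Chernoff bound, this has probability at most $e^{-n\theta^2/4}$. Otherwise the $n$ rounds are independent given $L$, and Hoeffding's inequality \cite{hoeffding} bounds the probability of more than $(\epsilon+\theta)n$ symbol errors. Together,
\begin{equation}\label{eq:perror}
\Pr(M\ne M')\le e^{-n\theta^2/4}+e^{-2n\theta^2}.
\end{equation}

\medskip
\emph{Secrecy.} Let $U_\varphi=e^{\mathrm i\varphi\hat n}$, where $\hat n$ is the total photon number of the modes in question. The next lemma says that any part of a thermal state with $d$-fold rotational symmetry is nearly invariant under all rotations. The bound does not depend on the number of modes.

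\begin{lemma}[Phase hiding]\label{lem:hide}
Let $\sigma$ be the thermal state of finitely many modes with $N>0$ photons per mode, and let $q=N/(N+1)$. Suppose that $0\le\tau\le\sigma$ and that $\tau$ commutes with $U_{2\pi/d}$. Then, for every $\varphi$,
\begin{equation}
F(\tau,U_\varphi\tau U_\varphi^\dagger)\ge\Tr\tau-2q^d.
\end{equation}
\end{lemma}

\begin{IEEEproof}
List the number states $e_1,e_2,\dots$ so that their total photon numbers satisfy $\nu_1\le\nu_2\le\cdots$. They are eigenvectors of $\sigma$, with eigenvalues $\lambda_i\propto q^{\nu_i}$ that sum to one.

Since $0\le\tau\le\sigma$ and $\sigma$ has trivial kernel, there is a unique operator $0\le G\le I$ with $\tau=\sigma^{1/2}G\sigma^{1/2}$. By uniqueness, $G$ commutes with $U_{2\pi/d}$. Hence $G^{1/2}$ preserves the photon number modulo $d$.

Apply the Gram--Schmidt procedure to $G^{1/2}e_1,G^{1/2}e_2,\dots$ and call the results $w_1,w_2,\dots$. Put $w_i=0$ when $G^{1/2}e_i$ lies in the span of its predecessors. The nonzero $w_i$ form an orthonormal basis of the closure of the range of $G^{1/2}$. Consequently
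\begin{equation}
\tau=\sum_i\proj{\psi_i},\qquad\psi_i=\sigma^{1/2}G^{1/2}w_i.
\end{equation}

Vectors with different photon numbers modulo $d$ are orthogonal, so $w_i$ has photon number $\nu_i$ modulo $d$. For $h<i$ we also have
\begin{equation}
\langle e_h,G^{1/2}w_i\rangle=\langle G^{1/2}e_h,w_i\rangle=0.
\end{equation}
Thus $G^{1/2}w_i$, whose norm is at most one, contains only the photon numbers $\nu_i,\nu_i+d,\nu_i+2d,\dots$. Let $\psi_i'$ be the part of $\psi_i$ with more than $\nu_i$ photons. The eigenvalues of $\sigma$ on that part are at most $q^d\lambda_i$, so
\begin{equation}
\sum_i\|\psi_i'\|^2\le q^d\sum_i\lambda_i=q^d.
\end{equation}

The vectors $\sum_i\psi_i\otimes\ket i$ and $\sum_ie^{-\mathrm i\varphi\nu_i}U_\varphi\psi_i\otimes\ket i$ purify $\tau$ and $U_\varphi\tau U_\varphi^\dagger$. The real part of their overlap is at least $\sum_i(\|\psi_i\|^2-2\|\psi_i'\|^2)\ge\Tr\tau-2q^d$.
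\end{IEEEproof}

Let $\rho_X$ be Eve's state for one round with symbol $X$. It consists of $T$, the announcement $v$ and her $dm$ modes.

\begin{lemma}\label{lem:leak}
For every $X$, we have $F(\rho_X,\rho_0)^2\ge1-\delta$.
\end{lemma}

\begin{IEEEproof}
It suffices to prove $F\ge1-\delta/2$. Since $T$ is independent of $X$, we may do so for each fixed $T$. Then
\begin{equation}
\rho_X=\Ex\bigl[\,W\proj v\otimes\proj{\sqrt N\xi}\,\bigr].
\end{equation}
Let $\tilde\rho_X$ be the same expression without $W$. These two states are the images of $W\gamma$ and $\gamma$ under the same channel. By \eqref{eq:W},
\begin{equation}\label{eq:tilt}
D(\rho_X,\tilde\rho_X)^2\le\Ex(\sqrt W-1)^2\le2/B.
\end{equation}

Write $\xi_{[j]}$ for the amplitudes in bundle $j$. For each value $a$ of the quantizer, define
\begin{equation}
\tau_{j,a}=\Ex\bigl[\,\mathbf 1\{Q(f_j)=a\}\,\proj{\sqrt N\xi_{[j]}}\,\bigr].
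\end{equation}
These operators sum over $a$ to the thermal state $\sigma$ of the bundle, so $\tau_{j,a}\le\sigma$. Multiplying $\xi_{[j]}$ by $e^{\mathrm i\varphi}$ preserves $\gamma$ and multiplies $f_j$ by $e^{\mathrm id\varphi}$. Hence $\tau_{j,a}$ commutes with $U_{2\pi/d}$, and $\tau_{j,-a}=U_{\pi/d}\tau_{j,a}U_{\pi/d}^\dagger$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:slot}
\Tr\tau_{j,a}-2q^d\le F(\tau_{j,-a},\tau_{j,a})\le\Tr\tau_{j,a}.
\end{equation}

The labels $\iota(j)$ are functions of $v$, and the bundles are independent under $\gamma$. Therefore
\begin{equation}
\tilde\rho_X=\sum_v\proj v\otimes\bigotimes_j\tau_{j,\pm v_j},
\end{equation}
where the sign in slot $j$ is $(-1)^{X\cdot\iota(j)}$. For $X=0$ all signs are positive. By the upper bound in \eqref{eq:slot}, a negative sign is the worst case in each slot. So
\begin{IEEEeqnarray}{rCl}
F(\tilde\rho_X,\tilde\rho_0)&=&\sum_v\prod_jF(\tau_{j,\pm v_j},\tau_{j,v_j})\nonumber\\
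&\ge&\prod_j\sum_aF(\tau_{j,-a},\tau_{j,a})\nonumber\\
&\ge&1-2BJq^d.
\end{IEEEeqnarray}
Thus $D(\tilde\rho_X,\tilde\rho_0)^2\le36u^2Bq^d$. With \eqref{eq:tilt} and the triangle inequality,
\begin{equation}
D(\rho_X,\rho_0)^2\le\bigl(6u\sqrt{Bq^d}+2\sqrt{2/B}\bigr)^2\le\delta,
\end{equation}
which is the required bound.
\end{IEEEproof}

We pass to $n$ rounds by adapting the photon-counting argument of \cite{hmw}. By Lemma~\ref{lem:leak}, the states $\rho_X$ have purifications $\Phi_X$ with $|\langle\Phi_0,\Phi_X\rangle|^2\ge1-\delta$. We give these to Eve, which can only increase $\Delta$. They span a space of dimension at most $b$. Choose an orthonormal basis of this space that contains $\Phi_0$, which plays the role of the vacuum.

Let $P$ project onto the $n$-fold products of basis vectors in which at most $(\delta+\theta)n$ factors differ from $\Phi_0$. Then $\Tr P\le2^nb^{(\delta+\theta)n}$. For each codeword, Hoeffding's inequality shows that Eve's product state has weight at most $e^{-2n\theta^2}$ outside the range of $P$. It is therefore within trace distance $e^{-n\theta^2}$ of its normalized projection. From the projected states, $L$ can be guessed with probability at most $\Tr P/|\mathcal L|$. Applying \eqref{eq:lhl} to them and then the triangle inequality, we obtain
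\begin{equation}\label{eq:secrecy}
\Delta\le\frac12\sqrt{\frac{|\mathcal M|\,2^n\,b^{(\delta+\theta)n}}{|\mathcal L|}}+2e^{-n\theta^2}.
\end{equation}

\medskip
\emph{The achievable rate.}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rate}]
We may assume that $R>0$ and that $\theta$ is small. A Hamming ball of radius $2(\epsilon+\theta)n$ contains at most $2^nb^{2(\epsilon+\theta)n}$ words. The greedy construction thus gives, for every $n$, a code of the required distance with $|\mathcal L|\ge2^{-n}b^{(1-2\epsilon-2\theta)n}$. Take
\begin{equation}
|\mathcal M|=\bigl\lfloor4^{-n}b^{(1-2\epsilon-\delta-4\theta)n}\bigr\rfloor.
\end{equation}
Both \eqref{eq:perror} and \eqref{eq:secrecy} then vanish as $n\to\infty$. The number of channel uses is $m\lceil(1+\theta)nd/p_1\rceil$. Using \eqref{eq:p1} and letting $\theta\to0$ gives \eqref{eq:rate}.
\end{IEEEproof}

The greedy code is needed only to let $n$ grow at fixed $b$. For an efficiently decodable block, take the parameters of Section~\ref{sec:parameters}, $\theta=1/u$, and a Reed-Solomon code of length $n=b-1$ and dimension $n-\lfloor2(\epsilon+\theta)n\rfloor$. With $|\mathcal M|=\lfloor e^{-2n}b^{(1-2\epsilon-\delta-3\theta)n}\rfloor$, the rate still has the form \eqref{eq:asymptotic}. The bounds \eqref{eq:perror} and \eqref{eq:secrecy} are then $O(e^{-b/(4u^2)})$, which vanishes as $\Lambda\to\infty$.

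\medskip
\emph{Collective attacks.} So far the channel was known to be \eqref{eq:channel}. Suppose instead that Eve may replace it by any memoryless single-mode channel and keep the environment. We add a test on $n_0$ further uses. In each, Alice sends a Gaussian amplitude $\alpha$ as before and afterwards reveals it. Bob displaces his mode by $-\sqrt\eta\,\alpha$ and aborts if he detects a photon. The parties also abort if too few frames are successful. On the channel \eqref{eq:channel}, the test never fails.

\begin{proposition}\label{prop:collective}
With this test, every rate below \eqref{eq:rate} remains achievable. The error probability and $\Delta$, weighted by the probability of not aborting, vanish uniformly over Eve's choice of memoryless channel.
\end{proposition}

\begin{IEEEproof}
Fix all parameters of a round. Alice's preparation is equivalent to heterodyning one half of a two-mode squeezed vacuum and sending the other half. Consider a sequence of channels whose click probability in one test tends to zero. Let $\omega_i$ be the resulting joint states of Alice's half and Bob's mode.

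After Alice's heterodyne measurement, these states converge in trace norm to the state obtained with \eqref{eq:channel}, because Bob's average fidelity with $\ket{\sqrt\eta\,\alpha}$ tends to one. Alice's marginal of $\omega_i$ is fixed and Bob's converges, so the sequence $\omega_i$ is relatively compact in trace norm. An operator is determined by its coherent-state expectation values. Every limit point of $\omega_i$ therefore equals the state obtained with \eqref{eq:channel}. By Uhlmann's theorem, the purifications converge too, up to isometries on Eve's side.

A round is a fixed operation on $dm$ uses, conditioned on an event whose probability tends to $p_1^d>0$. Its error probabilities and the fidelities $F(\rho_X,\rho_0)$ thus converge to their values for \eqref{eq:channel}. Hence, for each $\theta'>0$, there is $\kappa>0$ such that every channel with click probability at most $\kappa$ has symbol error probability at most $\epsilon+\theta'$ and $F(\rho_X,\rho_0)^2\ge1-\delta-\theta'$.

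For those channels, the analysis of the outer code and the extractor applies with $\epsilon+\theta'$ and $\delta+\theta'$, since it uses only these two bounds and the independence of frames. Every other channel passes the test with probability at most $(1-\kappa)^{n_0}$. Take $n_0=\lceil\sqrt n\rceil$ and $\theta'$ small.
\end{IEEEproof}

\section{Converse for Semiclassical Receivers}

The proof of Theorem~\ref{thm:converse} follows the conditional mutual information method of \cite{maurer,ac}. It compares each of Bob's measurements with a brighter copy made from Eve's light.

We use a theorem of Braess and Sauer \cite{bs}: there are estimators $\hat p$, based on $h$ independent Bernoulli$(p)$ samples, such that
\begin{equation}\label{eq:bs}
\sup_{p\in[0,1]}\Ex\,D_{\mathrm{KL}}\bigl(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\hat p)\bigr)=\frac{1+o(1)}{2h}
\end{equation}
as $h\to\infty$.

\begin{lemma}\label{lem:half}
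Let $s>0$, and let $\mu\in\mathbb C$ be a function of a random variable $A$. Let $Y$ and $Z$ be the results of measuring $\ket{\sqrt s\,\mu}$ and $\ket\mu$, either both by photon counting or both by homodyne detection of the same quadrature. Then $I(A;Y|Z)\le s/2$.
\end{lemma}

\begin{IEEEproof}
For homodyne detection, $Y-\sqrt sZ$ is Gaussian, with $1+s$ times the variance of $Y$ given $A$. Comparing differential entropies gives $I(A;Y|Z)\le\frac12\ln(1+s)\le s/2$.

For photon counting, realize $Z$ and $Y$ as the counts in $(0,1]$ and $(1,1+s]$ of a Poisson process of rate $|\mu|^2$. Divide the axis into cells of length $1/h$. Given $A$, the indicators of the cells being occupied are independent and identically distributed.

The first $h$ indicators can be simulated from $Z$ alone. Using the estimator in \eqref{eq:bs} as a predictor, we find that each later indicator $\chi$ satisfies $I(A;\chi|Z)\le(1+o(1))/(2h)$. Let $Y_h$ be the sum of the $\lfloor sh\rfloor$ indicators whose cells lie in $(1,1+s]$. These indicators are independent given $(A,Z)$, so
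\begin{equation}
I(A;Y_h|Z)\le\lfloor sh\rfloor\,\frac{1+o(1)}{2h}.
\end{equation}
Finally, $\Pr(Y_h\ne Y)\to0$. Lower semicontinuity of mutual information for each value of $Z$, followed by Fatou's lemma, gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Consider a protocol with finite $\Ein$ and $n'$ channel uses. Let $A$ be Alice's private randomness. At any stage, let $O$ be Bob's private randomness and outcomes, $\Gamma$ the transcript, and $E$ Eve's modes. Given $(A,O,\Gamma)$, all unmeasured modes are in a product of coherent states. We track $I(A;O|E\Gamma)$, which is initially zero.

A public message is computed from $\Gamma$ and one party's data. By the chain rule, it cannot increase this quantity. Neither can a channel use, since Eve's new mode is prepared from $(A,\Gamma)$. A measurement with outcome $Y$ increases it by $I(A;Y|EO\Gamma)$.

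To bound this increment, condition on $(O,\Gamma)$. The measured mode has amplitude $\langle w,\alpha\rangle+\mu_0$, where $\alpha$ lists the amplitudes sent so far, and $w$ and $\mu_0$ are fixed by the conditioning. If $w=0$, the increment is zero. Otherwise put $s=\|w\|^2/(1-\eta)$. An interferometer and a displacement acting on $E$ produce a mode of amplitude $(\langle w,\alpha\rangle+\mu_0)/\sqrt s$. Let $Z$ be the result of measuring that mode in the same way as Bob's.

Given $A$, the outcome $Y$ is independent of $E$. Also $I(A;Y)$ is almost surely finite, by the power constraint. Data processing and Lemma~\ref{lem:half} give
\begin{IEEEeqnarray}{rCl}
I(A;Y|E)&=&I(A;Y)-I(E;Y)\nonumber\\
&\le&I(A;Y)-I(Z;Y)\nonumber\\
&=&I(A;Y|Z)\le\frac{\|w\|^2}{2(1-\eta)}.
\end{IEEEeqnarray}
The measurement of $Z$ appears only in this inequality and is never performed, so $E$ is intact at the next step.

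Along any history, Bob's interferometers compose to one unitary matrix, and the measured modes are distinct outputs of it. The vectors $w^\dagger/\sqrt\eta$ are distinct rows of this matrix, restricted to the $n'$ columns of the received modes. Hence $\sum\|w\|^2\le\eta n'$. At the end of the protocol,
\begin{equation}
I(M;M'|E\Gamma)\le I(A;O|E\Gamma)\le\frac{\eta n'}{2(1-\eta)}.
\end{equation}
If the error probability and $\Delta$ vanish, then Fano's inequality and the continuity of conditional entropy \cite{winter} bound the left side from below by $(1-o(1))\ln|\mathcal M|-O(1)$. Dividing by $n'$ completes the proof.
\end{IEEEproof}

\section{Concluding Remarks}

On the pure-loss channel, a nonclassical source gives no first-order gain in key rate at high loss. A Gaussian-modulated laser attains the dominant term of the capacity at every power, provided that Bob can store and fuse photons. With a semiclassical receiver, the optimum is asymptotically one half of the PLOB bound, so homodyne detection is already optimal to first order within that class.

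These results concern ultimate limits. The gap in \eqref{eq:main} closes slowly and we have not optimized the constants. As a result, our bound exceeds $\eta/2$ only at losses far beyond those of real links. We have also assumed noiseless devices, and we have not treated an active eavesdropper whose attack is correlated across channel uses.

Whether $\Clas=C$ at fixed $\eta$ and $\Ein$ remains open. Our scheme needs exponentially many modes, in $d$, for each set of $d$ fused photons, and such long frames are available only when received photons are rare. A more economical fusion step could lower the loss at which lasers first exceed the semiclassical bound.

\begin{thebibliography}{99}
\bibitem{hmw} E.~H\"anggi, I.~M\'endez Veiga, and L.~Wang, ``An efficient secret communication scheme for the bosonic wiretap channel,'' arXiv:2512.08623, 2025.
\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.
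\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.
\bibitem{rci} S.~Pirandola, R.~Garc\'ia-Patr\'on, S.~L. Braunstein, and S.~Lloyd, ``Direct and reverse secret-key capacities of a quantum channel,'' \emph{Phys. Rev. Lett.}, vol.~102, 050503, 2009.
\bibitem{tgw} M.~Takeoka, S.~Guha, and M.~M. Wilde, ``Fundamental rate-loss tradeoff for optical quantum key distribution,'' \emph{Nat. Commun.}, vol.~5, 5235, 2014.
\bibitem{plob} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.}, vol.~8, 15043, 2017.
\bibitem{pirandola26} S.~Pirandola, ``Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels,'' arXiv:2610.06832, 2026.
\bibitem{falco} A.~Falco \emph{et al.}, ``Energy-constrained two-way capacities of the pure-loss channel,'' arXiv:2610.12365, 2026.
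\bibitem{grosshans} F.~Grosshans, ``Collective attacks and unconditional security in continuous variable quantum key distribution,'' \emph{Phys. Rev. Lett.}, vol.~94, 020504, 2005.
\bibitem{usenko} V.~C. Usenko \emph{et al.}, ``Continuous-variable quantum communication,'' arXiv:2501.12801, 2025.
\bibitem{kww} Y.~Kochman, L.~Wang, and G.~W. Wornell, ``Toward photon-efficient key distribution over optical channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~4958--4972, 2014.
\bibitem{dkl} V.~Dunjko, E.~Kashefi, and A.~Leverrier, ``Blind quantum computing with weak coherent pulses,'' \emph{Phys. Rev. Lett.}, vol.~108, 200502, 2012.
\bibitem{garnier} M.~Garnier, D.~Leichtle, L.~Music, and H.~Ollivier, ``Composably secure delegated quantum computation with weak coherent pulses,'' arXiv:2503.08559, 2025.
\bibitem{khab} E.~T. Khabiboulline, J.~Borregaard, K.~De~Greve, and M.~D. Lukin, ``Optical interferometry with quantum networks,'' \emph{Phys. Rev. Lett.}, vol.~123, 070504, 2019.
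\bibitem{guha} S.~Guha, ``Structured optical receivers to attain superadditive capacity and the Holevo limit,'' \emph{Phys. Rev. Lett.}, vol.~106, 240502, 2011.
\bibitem{uhlmann} A.~Uhlmann, ``The `transition probability' in the state space of a $*$-algebra,'' \emph{Rep. Math. Phys.}, vol.~9, pp.~273--279, 1976.
\bibitem{renner} R.~Renner, ``Security of quantum key distribution,'' Ph.D. dissertation, ETH Zurich, 2005.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{bs} D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol.~128, pp.~187--206, 2004.
\bibitem{winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, pp.~291--313, 2016.
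\end{thebibliography}

\end{document}
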